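# A Short Privacy Proof for Model Agnostic Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment effects are often estimated from sensitive records, using black-box models that offer no privacy protection. Lebeda, Even, Bellet and Josse showed that ensembling such models across folds gives differentially private G-Formula, IPW and AIPW estimators, together with private variance estimates. We prove their main privacy theorem by one counting argument that covers all three estimators. Each ensemble score is the expected score of randomly drawn models, and a random draw seldom selects the fold of a given patient. The proof needs no sensitivity analysis of the nuisance estimates. It also improves the AIPW constant and, with $n$ records and $K$ folds, reduces the noise variance for the variance estimate from order $1/K$ to order $1/n+1/K^2$. The same representation gives a short proof of their utility theorem.

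## 1 Introduction

Observational studies of the average treatment effect (ATE) rely on individual medical or economic records. They adjust for confounding by fitting *nuisance* models for the treatment and the outcome. This complicates the use of differential privacy (Dwork et al., 2006), because a record affects the estimate both directly and through the fitted models.

Lebeda et al. (2025) address this problem by training models on $K$ disjoint folds and scoring each patient with an ensemble of the other $K-1$ folds. Their main result, Theorem 1 of their paper, specifies how much Gaussian noise makes the resulting ATE and variance estimates private. It assumes only bounded outcomes and predictions.

Their proof is elementary but has three layers. One lemma bounds the change in the aggregated nuisance estimates. Three more lemmas carry this change through the three score formulas. A general proposition then transfers the results to the mean and the standard deviation. These are Lemmas 4, 5, 6 and 8 and Proposition 1 in their Appendices C.4–F.

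**Contributions.** We replace these five statements with one short argument: *(i)* write each score as an expectation over randomly drawn folds; *(ii)* bound the range of the score; *(iii)* bound the probability of drawing the modified fold. This controls every coordinate of the score vector, and both sensitivity bounds follow at once. We recover the full theorem, for arbitrary fold sizes, and show that less noise suffices. We also prove the accompanying utility theorem directly. The only privacy results we import are the Gaussian mechanism, composition and post-processing.

## 2 Preliminaries

### 2.1 Causal Inference Framework

A dataset $\mathcal D=(Z_j)_{j\in[n]}$ contains $n\ge2$ records $Z_j=(X_j,A_j,Y_j)\in\mathcal X\times\{0,1\}\times\mathcal Y$, giving covariates, treatment and outcome. The privacy analysis treats these records as arbitrary.

For the utility analysis they are i.i.d. copies of $(X,A,Y)$, with potential outcomes $Y(0),Y(1)\in\mathcal Y$. The ATE is $\tau:=\mathbb E[Y(1)-Y(0)]$. The nuisance functions are $\pi(x):=\mathbb P(A=1\mid X=x)$ and $\mu_a(x):=\mathbb E[Y\mid X=x,A=a]$. We write $p_1:=\pi$, $p_0:=1-\pi$ and $\mu:=(\mu_0,\mu_1)$, and likewise for fitted models.

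**Assumption 1 (SUTVA, unconfoundedness and overlap).** We have $Y=Y(A)$, the pair $(Y(0),Y(1))$ is independent of $A$ given $X$, and $\eta\le\pi\le1-\eta$ for some $\eta>0$.

### 2.2 Non-Private ATE Estimators

Each estimator averages a score $\psi(z;w,m)$. Here $z=(x,a,y)$ is a record, $w$ estimates the weight $1/p_a(x)$, and $m=(m_0,m_1)$ estimates $\mu(x)$:

$$
\psi(z;w,m):=\begin{cases}
m_1-m_0&\text{G-Formula},\\
(2a-1)\,wy&\text{inverse propensity weighting (IPW)},\\
m_1-m_0+(2a-1)\,w(y-m_a)&\text{augmented IPW (AIPW)}.
\end{cases}\tag{1}
$$

The *oracle score* $\Gamma_j^\star:=\psi\big(Z_j;1/p_{A_j}(X_j),\mu(X_j)\big)$ uses the true nuisance functions. Under Assumption 1 and for bounded outcomes, conditioning on $X_j$ shows that it has mean $\tau$ and that its variance $V^\star$ is, respectively,

$$
\begin{gathered}
V^\star_{\rm G}=\operatorname{var}\big(\mu_1(X)-\mu_0(X)\big),\qquad
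V^\star_{\rm IPW}=\sum_{a=0}^1\mathbb E\Big[\frac{Y(a)^2}{p_a(X)}\Big]-\tau^2,\\
V^\star_{\rm AIPW}=V^\star_{\rm G}+\sum_{a=0}^1\mathbb E\Big[\frac{(Y(a)-\mu_a(X))^2}{p_a(X)}\Big].
\end{gathered}
$$

### 2.3 Differential Privacy

Two datasets are *neighbors* if they agree outside a single index. The *sensitivity* of a real statistic $f$ is the supremum of $|f(\mathcal D)-f(\mathcal D')|$ over neighbors. Let $\Phi$ be the standard normal distribution function.

**Definition 1 (Gaussian Differential Privacy; Dong et al., 2022).** An algorithm is $\zeta$-GDP if every test between its output distributions on two neighbors, with type I error $\alpha$, has type II error at least $G_\zeta(\alpha):=\Phi(\Phi^{-1}(1-\alpha)-\zeta)$.

**Lemma 1 (Gaussian mechanism, composition and post-processing; Dong et al., 2022).** *For $r=1,2$, let $f_r$ have sensitivity at most $\Delta_r$, and let $\xi_r\sim\mathcal N(0,\sigma_r^2)$ be independent, with $\sigma_r\ge\Delta_r/\zeta_r$. Then $f_1(\mathcal D)+\xi_1$ is $\zeta_1$-GDP. Any fixed function of the pair $(f_1(\mathcal D)+\xi_1,\ f_2(\mathcal D)+\xi_2)$ is $\sqrt{\zeta_1^2+\zeta_2^2}$-GDP.*

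Since $G_\zeta$ is convex, a guarantee that holds for each value of a data-independent random seed also holds when the seed is random. In the privacy analysis we may therefore fix the data split and the seed of each learner.

## 3 Related Work

Two approaches to private ATE estimation are relevant here. The first makes the nuisance models private and then treats them as fixed (Lee et al., 2019; Stewardson et al., 2026). A record then changes only one score, so these sensitivity bounds do not cover non-private models. The second trains non-private models on disjoint folds, following subsample-and-aggregate (Nissim et al., 2007). Guha and Reiter (2025) aggregate the ATE estimates of the folds, while Lebeda et al. (2025) aggregate their predictions.

The latter paper is the closest work, and we know of no other proof of its privacy theorem. The estimators, assumptions and original theorem statements below are due to its authors. They also propose a variant of the estimator that samples one fold per patient. We sample folds only inside the proof, to represent their ensemble estimator exactly, which for AIPW takes two independent draws. Like them, we compare standard deviations through the Euclidean norm. They then separate the means and pass to an $\ell_1$ bound, two steps that we avoid.

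Our ingredients are familiar in other settings. Dwork and Feldman (2018) use the stability gained by averaging models trained on disjoint samples. Counting the terms that involve a given record is the usual way to bound the sensitivity of a U-statistic, a bound used for example by Bastian et al. (2025). It is also known that AIPW is IPW applied to a recentered outcome, a form that appears in the LOOP estimator of Wu and Gagnon-Bartsch (2018). What we add is the observation that this form halves the range of the score once the record is fixed, so that counting attains the required constant.

## 4 Differentially Private ATE Estimators

We first recall the construction of Lebeda et al. (2025), and then state its privacy and utility guarantees.

### 4.1 General Framework

1. **Data splitting.** Partition $[n]$ into $K\ge2$ folds, independently of the records. Let $k(j)$ be the fold containing $j$.

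2. **Nuisance estimation.** For each $k$, fit $\hat\pi^{(k)}$ and $\hat\mu^{(k)}$ using fold $k$ alone.

3. **Aggregation.** For each patient $j$ and each $a\in\{0,1\}$, set
$$
\frac1{\hat p_a(j)}:=\frac1{K-1}\sum_{k\ne k(j)}\frac1{\hat p_a^{(k)}(X_j)},\qquad
\hat\mu_a(j):=\frac1{K-1}\sum_{k\ne k(j)}\hat\mu_a^{(k)}(X_j).\tag{2}
$$

4. **Private ATE estimator.** Let $\hat\Gamma_j:=\psi\big(Z_j;1/\hat p_{A_j}(j),\hat\mu(j)\big)$ and $\hat\tau:=\frac1n\sum_j\hat\Gamma_j$. Release $\hat\tau_{\rm DP}:=\hat\tau+\xi_1$.

5. **Private variance estimation.** For $g\in\mathbb R^n$ with mean $\bar g$, let $s(g):=\big(\frac1{n-1}\sum_j(g_j-\bar g)^2\big)^{1/2}$. Release $\hat V_{\rm DP}:=(s(\hat\Gamma)+\xi_2)^2+n\sigma_1^2$.

The noise variables $\xi_r\sim\mathcal N(0,\sigma_r^2)$ are independent of each other and of everything else.

### 4.2 Unified Privacy and Utility Analysis

**Privacy analysis.** The only hypothesis is boundedness, which clipping can enforce.

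**Assumption 2 (Boundedness).** There are constants $B_\mu>0$ and $B_\pi>1$ such that $\mathcal Y\subseteq[-B_\mu,B_\mu]$ and, on every dataset, $|\hat\mu_a^{(k)}(x)|\le B_\mu$ and $1/B_\pi\le\hat p_a^{(k)}(x)\le1$ for all $k,a,x$.

Put $\rho:=\frac1n+\frac1{K-1}$. The table lists the constant $C$ of Lebeda et al. and the score bound $M$ used in our proof. In every case $4M^2\le C$.

| | G-Formula | IPW | AIPW |
|---|---|---|---|
| $C$ | $16B_\mu^2$ | $4B_\mu^2B_\pi^2$ | $16B_\mu^2(1+B_\pi)^2$ |
| $M$ | $2B_\mu$ | $B_\mu B_\pi$ | $2B_\mu B_\pi$ |

**Theorem 1 (Privacy analysis).** *Under Assumption 2, fix $\zeta_1,\zeta_2>0$ and take*

$$
\sigma_1^2=\frac{C\rho^2}{\zeta_1^2},\qquad
\sigma_2^2=\frac{2Cn}{\zeta_2^2(n-1)}\big(\rho+\sqrt\rho\big)^2.\tag{3}
$$

*For each of the three scores, $\hat\tau_{\rm DP}$ is $\zeta_1$-GDP and the pair $(\hat\tau_{\rm DP},\hat V_{\rm DP})$ is $\sqrt{\zeta_1^2+\zeta_2^2}$-GDP. More generally, both conclusions hold whenever*

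$$
\sigma_1^2\ge\frac{4M^2\rho^2}{\zeta_1^2},\qquad
\sigma_2^2\ge\frac{4M^2}{\zeta_2^2}\Big(\frac1{n-1}+\frac1{(K-1)^2}\Big).\tag{4}
$$

The complete proof is in Appendix A. The statement for (3) is Theorem 1 of Lebeda et al. (2025), and (4) strengthens it in two ways. First, $B_\pi$ replaces $1+B_\pi$ for AIPW. Second, $\sigma_2^2$ can be of order $1/n+1/K^2$ instead of $1/K$. For $n=5000$ and $K=200$, the values in their first experiment, this divides $\sigma_2^2$ by more than 50.

**Remark 1 (Two draws for AIPW).** The AIPW score multiplies two ensemble averages. It therefore takes two draws, which doubles the bound on the probability of selecting the modified fold. Using the full range $2M$ would then bound the change in another patient's score by $8B_\mu B_\pi/(K-1)$, which is too large for (3). However, that patient's record is unchanged, and for a fixed record the range is at most $M$. The two factors of two cancel.

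**Utility analysis.** Let $n\to\infty$ with the distribution, $B_\mu$, $B_\pi$, $\zeta_1$ and $\zeta_2$ fixed. The number of folds may depend on $n$. We call the fold models *pointwise consistent* if, for almost every $x$ and every choice of folds $k=k_n$, the predictions $(\hat\pi^{(k)}(x),\hat\mu^{(k)}(x))$ converge in probability to $(\pi(x),\mu(x))$. Write

$$
r_\mu:=\max_{j,a}\|\hat\mu_a(j)-\mu_a(X_j)\|_{L^2},\qquad
r_\pi:=\max_{j,a}\|\hat p_a(j)-p_a(X_j)\|_{L^2}.
$$

**Theorem 2 (Utility analysis).** *Suppose that Assumptions 1 and 2 hold and that the fold models are pointwise consistent. Then $\mathbb E[\hat\tau_{\rm DP}]\to\tau$ and*

$$
\mathbb E[\hat V_{\rm DP}]=V^\star+n\sigma_1^2+\sigma_2^2+o(1).\tag{5}
$$

*In particular, for the noise levels (3),*

$$
\mathbb E[\hat V_{\rm DP}]=V^\star+\frac C{\zeta_1^2}\Big(\frac n{(K-1)^2}+\frac2{K-1}\Big)+\frac{2C}{\zeta_2^2}\Big(\frac1{K-1}+\frac1{\sqrt{K-1}}\Big)^2+o(1).\tag{6}
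$$

*If, in addition, $r_\mu$ (G-Formula), $r_\pi$ (IPW) or $r_\mu r_\pi$ (AIPW) is $o(n^{-1/2})$, then the bias of $\hat\tau_{\rm DP}$ is $o(n^{-1/2})$.*

We prove this in Appendix B. It contains Theorem 2 of Lebeda et al. (2025), whose proof refers to the classical cross-fitting analysis (Wager, 2024). They assume the rate conditions throughout, whereas we need them only for the last assertion.

## 5 Conclusion

The privacy of the three ensemble estimators follows from a range bound and a union bound, once their scores are viewed as averages over randomly drawn folds. The argument also shows that their variance can be released with much less noise. It may be useful for other causal estimands whose scores are affine in each nuisance prediction separately.

## Appendix A. Proof of Theorem 1

**Random folds.** Fix a patient $j$. Draw $U_\pi,U_\mu$ independently and uniformly from $[K]\setminus\{k(j)\}$. Each score in (1) is affine in $w$ and in $m$ separately, so (2) gives

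$$
\hat\Gamma_j=\mathbb E_{U_\pi,U_\mu}[S_j],\qquad
S_j:=\psi\Big(Z_j;\ 1/\hat p_{A_j}^{(U_\pi)}(X_j),\ \hat\mu^{(U_\mu)}(X_j)\Big).\tag{7}
$$

Let $d$ be the number of draws that $S_j$ uses. Thus $d=1$ for the G-Formula and IPW, and $d=2$ for AIPW.

**Range.** Fix a record $z$, and let $w\in[1,B_\pi]$ and $m\in[-B_\mu,B_\mu]^2$ vary. We claim that $\psi(z;w,m)$ stays in a subinterval of $[-M,M]$ of length $2M/d$. For $d=1$ this just says $|\psi|\le M$, which is clear from (1). For AIPW,

$$
(2a-1)\,\psi=w(y-c),\qquad c:=\big(1-\tfrac1w\big)m_a+\tfrac1w\,m_{1-a}\in[-B_\mu,B_\mu].
$$

The interval $[y-B_\mu,\,y+B_\mu]$ contains both $y-c$ and $0$. Hence $w(y-c)\in B_\pi\cdot[y-B_\mu,\,y+B_\mu]$, a subinterval of $[-M,M]$ of length $M$.

**Counting.** Let $\mathcal D'$ differ from $\mathcal D$ at index $i$. Mark its quantities with primes, and use the same draws for both datasets. The range bound gives $|\hat\Gamma_i-\hat\Gamma_i'|\le2M$. For $j\ne i$ the record $Z_j$ is unchanged, so $S_j=S_j'$ unless one of the $d$ draws equals $k(i)$. This has probability at most $d/(K-1)$, and therefore

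$$
|\hat\Gamma_j-\hat\Gamma_j'|\le\frac d{K-1}\cdot\frac{2M}d=\frac{2M}{K-1}.
$$

**Mean and standard deviation.** The quantity $\sqrt{n-1}\,s(g)$ is the Euclidean distance from $g$ to the line of constant vectors. Distance to a set is 1-Lipschitz, so

$$
|s(g)-s(g')|^2\le\frac{\|g-g'\|_2^2}{n-1}.\tag{8}
$$

Summing the coordinate bounds, and then their squares, gives

$$
|\hat\tau-\hat\tau'|\le2M\rho,\qquad
|s(\hat\Gamma)-s(\hat\Gamma')|^2\le4M^2\Big(\frac1{n-1}+\frac1{(K-1)^2}\Big).
$$

Lemma 1, applied to $\hat\tau$ and $s(\hat\Gamma)$, proves both conclusions under (4). Finally, (3) implies (4), because $4M^2\le C$ and

$$
\frac1{n-1}+\frac1{(K-1)^2}\le\frac{n\rho}{n-1}\le\frac{2n}{n-1}\big(\rho+\sqrt\rho\big)^2.\qquad\blacksquare
$$

## Appendix B. Proof of Theorem 2

**Convergence of the scores.** Let $S_j(u,v)$ be the value of $S_j$ in (7) when the draws are $u$ and $v$, and put

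$$
\varepsilon_n^2:=\max_j\ \max_{u,v\ne k(j)}\mathbb E\big[(S_j(u,v)-\Gamma_j^\star)^2\big].
$$

Choose a maximizing triple $(j,u,v)$ for each $n$. The models of folds $u$ and $v$ are independent of $Z_j$. Given $Z_j=z$, the difference $S_j(u,v)-\Gamma_j^\star$ therefore tends to zero in probability for almost every $z$, by consistency, overlap and continuity of $\psi$. It is also uniformly bounded. Bounded convergence, first over the models and then over $z$, gives $\varepsilon_n\to0$. By (7) and Jensen's inequality, $\mathbb E[(\hat\Gamma_j-\Gamma_j^\star)^2]\le\varepsilon_n^2$ for every $j$.

**Mean and variance.** The oracle scores are i.i.d. with mean $\tau$ and variance $V^\star$. Thus $|\mathbb E[\hat\tau_{\rm DP}]-\tau|\le\varepsilon_n$ and $\mathbb E[s(\Gamma^\star)^2]=V^\star$. By (8),

$$
\mathbb E\big[(s(\hat\Gamma)-s(\Gamma^\star))^2\big]\le\frac n{n-1}\,\varepsilon_n^2\to0,
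$$

so the triangle inequality in $L^2$ gives $\mathbb E[s(\hat\Gamma)^2]\to V^\star$. Since $\xi_2$ is centered and independent of the scores, $\mathbb E[\hat V_{\rm DP}]=\mathbb E[s(\hat\Gamma)^2]+\sigma_2^2+n\sigma_1^2$. This proves (5).

To obtain (6), substitute (3). We have $n\rho^2=\frac n{(K-1)^2}+\frac2{K-1}+\frac1n$. Moreover, $\rho-\frac1{K-1}\to0$, and $t\mapsto(t+\sqrt t)^2$ is bounded and uniformly continuous on $[0,2]$.

**Rate of the bias.** For AIPW, conditioning on $X_j$ and on the models of the other folds gives the usual double robustness identity

$$
\mathbb E[\hat\Gamma_j]-\tau=\sum_{a=0}^1(2a-1)\,\mathbb E\Big[\Big(1-\frac{p_a(X_j)}{\hat p_a(j)}\Big)\big(\hat\mu_a(j)-\mu_a(X_j)\big)\Big].
$$

The identity holds for the G-Formula with $1/\hat p_a(j)$ replaced by $0$, and for IPW with $\hat\mu_a(j)$ replaced by $0$. We have $|\mu_a|\le B_\mu$ and $|1-p_a(X_j)/\hat p_a(j)|\le B_\pi|\hat p_a(j)-p_a(X_j)|$. By Cauchy–Schwarz and averaging over $j$, the absolute bias is at most $2r_\mu$ for the G-Formula, $2B_\mu B_\pi r_\pi$ for IPW, and $2B_\pi r_\pi r_\mu$ for AIPW. Each bound is $o(n^{-1/2})$ under the corresponding rate condition. $\blacksquare$
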